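# Uniqueness and non-uniqueness for operator valued data in fluorescence optical tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data of fluorescence optical tomography form an operator $\mathcal T(c)=\mathcal V'\mathcal D(c)\,\mathcal U$ whose outer factors solve two different diffusion equations. We ask whether this operator determines the concentration $c$. In two dimensions, we prove that it does if the two diffusion tensors are real, pointwise proportional, and Hölder continuous with exponent above $1/2$. Without proportionality this is false. In every dimension $d\ge2$, we construct real tensors arbitrarily close to the identity, one scalar and Hölder continuous of every order below one and the other smooth, for which a nonzero $c\in C_c^\infty$ produces no data. For real, radially layered planar media without absorption, Lipschitz continuity restores uniqueness. If the second tensor and $c$ may be complex, uniqueness fails even for infinitely smooth coefficients.

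## 1. Introduction

We consider the linear inverse problem
$$
\mathcal T(c)=\mathcal M,\qquad \mathcal T(c)=\mathcal V'\,\mathcal D(c)\,\mathcal U, \tag{1.1}
$$
of fluorescence optical tomography in a domain $\Omega\subset\mathbb R^d$. Here $\mathcal D(c)$ is multiplication by the unknown concentration. The excitation field $u=\mathcal Uq_x$ and the adjoint emission field $v=\mathcal Vq_m$ solve
$$
-\nabla\cdot(\kappa_x\nabla u)+\mu_xu=0,\qquad -\nabla\cdot(\kappa_m\nabla v)+\mu_mv=0\qquad\text{in }\Omega \tag{1.2}
$$
with Robin data $q_x$ and $q_m$. The optical parameters are known. They differ in the two equations because excitation and emission take place at different wavelengths.

### 1.1. The role of injectivity

Dölz, Egger, and Schlottbom [13] construct certified reduced order models of quasi-optimal rank for (1.1). The resulting regularized solutions approximate the minimum norm solution $c^\dagger$. To identify $c^\dagger$ with the true concentration, one needs injectivity of $\mathcal T$, that is, completeness of the products $uv$ of solutions of (1.2). For this, [13] refers to density theorems that hold under suitable regularity conditions. The reduction method itself needs neither regularity nor isotropy of the coefficients. We study how far injectivity extends.

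### 1.2. Products of solutions

Completeness of products goes back to Calderón [7] for harmonic functions. For Schrödinger equations it is due to Sylvester and Uhlmann [22] when $d\ge3$ and to Bukhgeim [5] when $d=2$; see [19, Chapter 5]. Planar uniqueness has since been extended to potentials in $L^p$ with $p>4/3$ in [4], and with $p>1$ in [8, 14]. Transforming (1.2) into such equations requires two derivatives of the diffusion coefficients. Completeness for a single formally self-adjoint operator with analytic anisotropic coefficients is proved in [6].

After a change of gauge, both factors in all these results have the same principal part. The theorems of [2, 3] allow bounded measurable planar conductivities, but they recover one conductivity from its own boundary data and do not address (1.1).

Counterexamples to the recovery of a principal coefficient have been obtained from degenerate media [16], from changes of variables [11], and from the failure of unique continuation for $d\ge3$ [12]. An example of non-completeness for Sturm–Liouville equations is given in [21]. We know of no earlier pair of uniformly elliptic equations (1.2) in the plane with incomplete products.

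### 1.3. Contributions and outline of the paper

We show that the answer depends on whether the anisotropy changes with the wavelength.

- For $d=2$ and real, pointwise proportional tensors of class $C^\alpha$ with $\alpha>1/2$, the operator $\mathcal T$ is injective (Theorem 3.4). This includes two unrelated scalar coefficients.
- For every $d\ge2$, injectivity fails for a real pair close to the identity, with $\kappa_m$ smooth and $\kappa_x$ scalar with modulus of continuity $\delta|\log\delta|^{1+\epsilon}$ for all $\epsilon>0$ (Theorem 5.1).
- In the plane, this example lies in a class of radially layered media without absorption in which Lipschitz continuity implies injectivity (Theorem 4.3).
- Injectivity fails for a $C^\infty$ pair if $\kappa_m$ and $c$ may be complex (Theorem 5.3).

The uniqueness proof uses Bukhgeim's quadratic phases and averages over their critical point, in the spirit of [5, 17]. One of the two fields is modeled on the error function. Their product then approximates a Cauchy kernel, and very weak remainder bounds suffice.

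The counterexamples consist of infinitely many thin reflecting layers, and the echo of each layer is canceled by fluorophore placed behind it. Cascades coming from infinite frequency are familiar from the examples of Pliś and Cohen [20], [18, Section 13.6]. Amplification by resonant coefficients is taken from the theory of hyperbolic equations [9, 10].

Section 2 fixes the setting and Section 3 treats proportional tensors. Section 4 analyzes layered media, and Section 5 contains the counterexamples.

## 2. Preliminaries

### 2.1. Notation

We write $a\lesssim b$ for an inequality up to a constant that does not depend on the asymptotic parameters. The Bessel potential spaces are denoted by $H^{s,p}$. For a compactly supported measure $f$ on $\mathbb R$, the total variation is $\|f\|$ and
$$\hat f(n)=\int e^{-ny}\,df(y),\qquad n\in\mathbb C.$$
Integrable functions are identified with measures.

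### 2.2. Basic assumptions

**Assumption 2.1.** The domain $\Omega$ is bounded and smooth. The tensors $\kappa_x,\kappa_m$ are bounded and symmetric, with uniformly positive definite real part. The coefficients $\mu_x,\mu_m$ are bounded and nonnegative, and the Robin coefficients are bounded and uniformly positive.

Sources and detectors range over $H^1(\partial\Omega)$, and $\langle\mathcal T(c)q_x,q_m\rangle=\int_\Omega cuv\,dx$. We take $c\in L^2(\Omega)$ for $d\le3$ and $c\in L^\infty(\Omega)$ otherwise. Every $H^1$ solution has Robin data in $H^{-1/2}(\partial\Omega)$ and depends continuously on them. By density,
$$
\mathcal T(c)=0\quad\Longleftrightarrow\quad\int_\Omega c\,u\,v\,dx=0\ \text{ for all } u,v\in H^1(\Omega)\text{ solving (1.2)}. \tag{2.1}
$$

## 3. Uniqueness for proportional tensors

We identify $\mathbb R^2$ with $\mathbb C$ and fix a disc $D$ and numbers
$$\tfrac12<\alpha<1,\qquad 1-\alpha<s<\tfrac12,\qquad \epsilon=\tfrac12(\alpha+s-1).$$
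The Besov space $B^\alpha_{4,\infty}$ has the norm
$$|\gamma|_\alpha=\|\gamma\|_{L^4}+\sup_{y\ne0}|y|^{-\alpha}\|\gamma(\cdot+y)-\gamma\|_{L^4}.$$
It contains $C_c^\alpha$ and consists of continuous functions. For $a\in D$ and $\tau\ge2$, we set
$$\Phi=\tau(z-a)^2,\qquad E=e^{\bar\Phi-\Phi}.$$

### 3.1. Two estimates

**Lemma 3.1.** *For $\gamma\in B^\alpha_{4,\infty}$ with compact support,*
$$\Big(\int_D\|E\,\bar\partial\gamma\|_{H^{-s,4}}^4\,da\Big)^{1/4}\lesssim\tau^{-\epsilon}.$$
*The same holds with $\bar E$ in place of $E$.*

*Proof.* *Step 1.* We first show that, for $f\in L^4$ independent of $a$,
$$\Big(\int_D\|Ef\|^4_{H^{-s,4}}\,da\Big)^{1/4}\lesssim\tau^{-s}\|f\|_{L^4}. \tag{3.1}$$
We have $\|Ef\|_{H^{-s,4}}=\|G*(Ef)\|_{L^4}$, where the Bessel kernel $G$ is $O(|x|^{s-2})$ and decays exponentially. Split $G=G_0+G_1$ at $|x|=1/\tau$. Then $\|G_0\|_{L^1}\lesssim\tau^{-s}$ and $\|G_1\|_{L^{4/3}}\lesssim\tau^{1/2-s}$. Young's inequality settles the contribution of $G_0$.

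For fixed $x$, the number $|G_1*(Ef)(x)|$ is the modulus of the Fourier transform of
$$y\mapsto G_1(x-y)e^{-2i\tau\operatorname{Im}y^2}f(y)$$
at the point $-4\tau(\operatorname{Im}a,\operatorname{Re}a)$. By the Hausdorff–Young inequality, its $L^4$ norm in $a$ is $\lesssim\tau^{-1/2}\|G_1(x-\cdot)f\|_{L^{4/3}}$. The $L^4$ norm of this expression in $x$ is at most $\tau^{-1/2}\|G_1\|_{L^{4/3}}\|f\|_{L^4}$. This proves (3.1).

*Step 2.* Let $\gamma^\sharp$ be a mollification of $\gamma$ at scale $1/\tau$ and let $\gamma^\flat=\gamma-\gamma^\sharp$. Then $\|\nabla\gamma^\sharp\|_{L^4}+\tau\|\gamma^\flat\|_{L^4}\lesssim\tau^{1-\alpha}$, and
$$E\bar\partial\gamma=E(\bar\partial\gamma^\sharp-2\tau\bar z\gamma^\flat)+2\tau\bar a\,E\gamma^\flat+\bar\partial(E\gamma^\flat).$$
By (3.1), the first two terms contribute $O(\tau^{1-\alpha-s})$.

Since $|\nabla E|\lesssim\tau$ on bounded sets, we have $|E\gamma^\flat|_\alpha\lesssim1$. Together with $\|E\gamma^\flat\|_{L^4}\lesssim\tau^{-\alpha}$, this gives $|E\gamma^\flat|_{\alpha-\epsilon}\lesssim\tau^{-\epsilon}$. The embedding $B^{\alpha-\epsilon}_{4,\infty}\subset H^{1-s,4}$ then bounds the third term. The proof for $\bar E$ is the same. ∎

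Let $\mathbb A=H^{1-s,4}\subset L^\infty$ and $\mathbb B=H^{1/2,4/3}\subset L^2$. Choose $\chi\in C_c^\infty$ equal to one on $D$ and put
$$\mathcal Cf=\chi\cdot\big(\tfrac1{\pi z}*(\chi f)\big).$$
Then $\bar\partial\,\mathcal Cf=f$ in $D$, and $\mathcal C:H^{r-1,p}\to H^{r,p}$ is bounded for $r\in\mathbb R$ and $1<p<\infty$.

**Lemma 3.2.** *For $W\in H^{-s,4}$, the real-linear map $m\mapsto\mathcal C(W\bar m)$ has norm $\lesssim\|W\|_{H^{-s,4}}$ on both $\mathbb A$ and $\mathbb B$.*

*Proof.* By duality it suffices to prove
$$\|mh\|_{H^{s,4/3}}\lesssim\|m\|_{\mathbb A}\|h\|_{H^{s,4/3}},\qquad \|mh\|_{H^{s,4/3}}\lesssim\|m\|_{\mathbb B}\|h\|_{H^{1/2,4}}.$$
The Kato–Ponce inequality [15] states that
$$\|mh\|_{H^{s,4/3}}\lesssim\|m\|_{H^{s,p_1}}\|h\|_{L^{q_1}}+\|m\|_{L^{p_2}}\|h\|_{H^{s,q_2}}$$
whenever $1<p_i,q_i\le\infty$ and $1/p_i+1/q_i=3/4$. Take $(p_1,p_2)=(2/s,\infty)$ for the first estimate and $(p_1,p_2)=(2/(1+s),2)$ for the second. Both then follow from the Sobolev embeddings. ∎

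### 3.2. Approximation of the Cauchy kernel

**Lemma 3.3.** *Let $\gamma_1,\gamma_2\in B^\alpha_{4,\infty}$ and $c\in L^2$ be real and compactly supported in $D$. Suppose that $\int cu_1u_2=0$ for all solutions $u_j\in H^1_{\rm loc}(D)$ of $\nabla\cdot(e^{2\gamma_j}\nabla u_j)=0$. Then $c=0$.*

*Proof.* *Step 1: choice of $a$.* Let $\tau$ run through the powers of two, and put $W_1=E\bar\partial\gamma_1$ and $W_2=\bar E\bar\partial\gamma_2$. By Lemma 3.1, Chebyshev's inequality, and the Borel–Cantelli lemma, almost every $a\in D$ satisfies
$$\|W_1\|_{H^{-s,4}}+\|W_2\|_{H^{-s,4}}\le\tau^{-\epsilon/2}$$
for all large $\tau$. For almost every $a$ we also have $c/(z-a)\in L^1$. We fix a point with both properties.

*Step 2: amplitudes.* Let $H$ be a smooth real function with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. The Schwartz function $k(z)=\pi^{-1/2}e^{-z^2}H'(\operatorname{Im}z)$ has integral one. Set
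$$k_\tau(z)=\tau k(\sqrt\tau(z-a)),\qquad m_0=\mathcal C(e^{-\gamma_1}k_\tau).$$
For $z\in D\setminus\{a\}$, scaling and the continuity of $\gamma_1$ give
$$|m_0(z)|\lesssim\frac1{|z-a|},\qquad m_0(z)\to\frac{e^{-\gamma_1(a)}}{\pi(z-a)}. \tag{3.2}$$
Moreover $L^q\subset H^{-1/2,4/3}$ for $1<q\le4/3$. Choosing $1-1/q=\epsilon/4$, we find $\|m_0\|_{\mathbb B}\lesssim\|k_\tau\|_{L^q}\lesssim\tau^{\epsilon/4}$.

Let $\lambda\in\{1,i\}$. By Lemma 3.2, the equations
$$m_1=m_0+\mathcal C(W_1\bar m_1),\qquad m_2=\lambda\chi+\mathcal C(W_2\bar m_2)$$
can be solved for large $\tau$ by Neumann series in $\mathbb B$ and $\mathbb A$, respectively. The solutions satisfy
$$\|m_1-m_0\|_{L^2}\lesssim\tau^{-\epsilon/4},\qquad\|m_2-\lambda\|_{L^\infty(D)}\lesssim\tau^{-\epsilon/2}. \tag{3.3}$$

*Step 3: fields.* We claim that
$$u_1=e^{-\gamma_1}\operatorname{Re}(e^\Phi m_1),\qquad u_2=e^{-\gamma_2}\operatorname{Re}(e^{-\Phi}m_2)$$
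are admissible solutions. Suppose first that the $\gamma_j$ are smooth. Differentiation shows that
$$w_1=e^\Phi m_1+2i\sqrt{\tau/\pi}\;e^{-\gamma_1}H\big(\sqrt\tau\operatorname{Im}(z-a)\big),\qquad w_2=e^{-\Phi}m_2$$
solve the Vekua equations $\bar\partial w_j=(\bar\partial\gamma_j)\bar w_j$ in $D$. In particular they are smooth there.

The second term of $w_1$ is purely imaginary. Hence $w_j=e^{\gamma_j}u_j+ie^{-\gamma_j}u_j^*$ with real $u_j^*$. The Vekua equation becomes $\bar\partial u_j^*=ie^{2\gamma_j}\bar\partial u_j$, which implies $\nabla\cdot(e^{2\gamma_j}\nabla u_j)=0$.

In general, keep $\tau$ and $a$ fixed and mollify the $\gamma_j$. The mollifications converge uniformly and in $H^{1-s,4}$. By Lemma 3.2 the corresponding fields converge to $u_j$ in $L^2(D)$. Caccioppoli's inequality bounds them in $H^1_{\rm loc}(D)$, and the claim follows by weak convergence.

*Step 4: the limit.* Put $\tilde c=ce^{-\gamma_1-\gamma_2}$. By (3.3) and $\|m_0\|_{L^2}\lesssim\tau^{\epsilon/4}$,
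$$0=2\int cu_1u_2=\operatorname{Re}\int\tilde c\,m_1(m_2+\bar E\bar m_2)=\operatorname{Re}\int\tilde c\,m_0(\lambda+\bar\lambda\bar E)+O(\tau^{-\epsilon/4}).$$
By (3.2) and dominated convergence, $\tilde c\,m_0$ converges in $L^1$. The Riemann–Lebesgue lemma gives $\bar E\to0$ weakly-$*$ in $L^\infty$. Using both values of $\lambda$, we obtain $\int\tilde c/(z-a)=0$.

The Cauchy transform of $\tilde c$ therefore vanishes almost everywhere in $D$. Applying $\bar\partial$ yields $\tilde c=0$. ∎

### 3.3. Injectivity of the forward operator

**Theorem 3.4.** *Let $d=2$ and let Assumption 2.1 hold. Suppose that $\kappa_x,\kappa_m\in C^\alpha(\overline\Omega)$, $\alpha>1/2$, are real and pointwise proportional. Then $\mathcal T$ is injective on $L^2(\Omega)$.*

*Proof.* Let $\mathcal T(c)=0$. We may assume that $\alpha<1$ and that $c$ is real. Extend $c,\mu_x,\mu_m$ by zero. Extend the tensors to proportional elliptic $C^\alpha$ tensors that equal the identity outside a compact set.

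Isothermal coordinates for $\kappa_x$ are given by a $C^{1,\alpha}$ diffeomorphism of the plane [1, Chapter 15]. They make both tensors scalar and preserve the other properties of the coefficients and of $c$.

In these coordinates, solve the two equations (1.2) in a disc $D\supset\overline\Omega$ with Dirichlet data one. The solutions $u_0,v_0$ are positive and lie in $W^{1,q}_{\rm loc}(D)$ for every $q<\infty$. Choose $\gamma_j\in C_c^\alpha(D)$ with
$$e^{2\gamma_1}=\kappa_xu_0^2,\qquad e^{2\gamma_2}=\kappa_mv_0^2\qquad\text{near }\overline\Omega.$$
If $u_1,u_2$ are as in Lemma 3.3, then $u_0u_1$ and $v_0u_2$ solve (1.2). By (2.1) and Lemma 3.3, $cu_0v_0=0$. ∎

**Remark 3.5.** For scalar coefficients no change of coordinates is needed, and the proof applies to $\kappa_x,\kappa_m\in B^\alpha_{4,\infty}(\Omega)$ with $\alpha>1/2$. This also covers $W^{1,q}$ with $q>2$, and hence $W^{2,p}$ with $p>1$.

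## 4. Analysis of layered media

We call a tensor *radially layered* if it has one eigenvalue $\kappa_r(|x|)$ in the radial direction and one eigenvalue $\kappa_\perp(|x|)$ on the orthogonal complement. Throughout this section $\mu_x=\mu_m=0$, and we write $t=-\log|x|$ and $\beta=(d-2)/2$.

### 4.1. Reduction to one dimension

Let $Y_\ell$ be a spherical harmonic of degree $\ell$. The function $y(t)Y_\ell$ solves the diffusion equation if and only if
$$(\kappa_re^{-2\beta t}y')'=\ell(\ell+2\beta)\,\kappa_\perp e^{-2\beta t}y. \tag{4.1}$$
Let $\gamma$ be real, continuous, and supported in $[0,1]$. Define $\phi(t,n)$ by
$$(e^{2\gamma}\phi')'=n^2e^{2\gamma}\phi,\qquad\phi=e^{-nt}\quad\text{for }t\ge1. \tag{4.2}$$
The function $\phi_*=\phi(\cdot,\beta)$ is positive and of class $C^1$. Let $S$ be a smooth, possibly complex function such that $S-t$ has compact support and small $C^1$ norm. We consider the tensors
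$$\kappa_x=e^{2\gamma+2\beta t}\phi_*^2\,I,\qquad (\kappa_m)_r=\frac{e^{2\beta(t-S)}}{S'},\qquad(\kappa_m)_\perp=e^{2\beta(t-S)}S'. \tag{4.3}$$
They satisfy Assumption 2.1 and equal the identity near the origin.

**Lemma 4.1.** *Let $\Omega$ contain the closed unit ball. Suppose that $b$ is bounded, is supported in $[0,1]$, and satisfies*
$$\int b(t)\,e^{-nS(t)}\phi(t,n)\,dt=0\qquad\text{for all }n>0. \tag{4.4}$$
*Then $c=e^{dt-\beta S}\phi_*b$ satisfies $\mathcal T(c)=0$ for the tensors (4.3).*

*Proof.* Put $n=\ell+\beta$. Direct differentiation shows that $\phi(t,n)/\phi_*(t)$ and $e^{-\ell S(t)}$ solve (4.1) for $\kappa_x$ and $\kappa_m$, respectively. Both equal $|x|^\ell$ near the origin.

Any solutions $u,v$ of (1.2) are harmonic near the origin. Their components in a real orthonormal basis of spherical harmonics are therefore multiples of these two functions. By orthogonality, $\int cuv\,dx$ is a sum of multiples of the integrals (4.4). The case $n=0$ follows by continuity. ∎

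### 4.2. Reflection by a layer

For Lipschitz continuous $\gamma$ and $n\ne0$, set $p=\gamma'$ and $\phi_\pm=\frac12e^{\gamma\pm nt}(\phi\mp\phi'/n)$. The differential equation in (4.2) becomes
$$\phi_+'=pe^{2nt}\phi_-,\qquad\phi_-'=pe^{-2nt}\phi_+,\qquad e^\gamma\phi=e^{-nt}\phi_++e^{nt}\phi_-. \tag{4.5}$$

**Lemma 4.2.** *Let $p$ be real, smooth, and supported in $[w,w']$. Let $P_k$ be the image of the measure $p(t_1)\cdots p(t_k)\,dt$ on $\{t_1<\dots<t_k\}$ under the map $2(t_1-t_2+\dots\pm t_k)$. Put*
$$A=\delta_0+P_2+P_4+\cdots,\qquad B=-P_1-P_3-\cdots.$$
*Then every solution of (4.5) satisfies*
$$\phi_-(w)=\hat A(n)\phi_-(w')+\hat B(n)\phi_+(w'). \tag{4.6}$$
*The measure $A$ is supported in $[-2(w'-w),0]$, and $B$ is a smooth function supported in $[2w,2w']$. Moreover,*
$$\|A\|\le\cosh\|p\|_{L^1},\qquad\hat B(0)=-\sinh\textstyle\int p,\qquad|\hat A(i\xi)|^2=1+|\hat B(i\xi)|^2\quad(\xi\in\mathbb R).$$

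*Proof.* Picard iteration from $w'$ gives (4.6), and $\|P_k\|\le\|p\|_{L^1}^k/k!$. The supports follow from the ordering of the $t_i$. The formula for $\hat B(0)$ follows from $\hat P_k(0)=(\int p)^k/k!$.

For odd $k$, translating $p$ by $h$ translates $P_k$ by $2h$. Hence $2P_k'$ is the sum of the $k$ terms obtained by replacing one factor $p$ by $p'$. Iterating this rule shows that $B$ is smooth.

For $n=i\xi$, the system conserves $|\phi_+|^2-|\phi_-|^2$ and is invariant under $(\phi_+,\phi_-)\mapsto(\bar\phi_-,\bar\phi_+)$. This gives the last identity. ∎

### 4.3. Lipschitz continuous media

**Theorem 4.3.** *Let $\Omega$ be a disc centered at the origin and let Assumption 2.1 hold with $\mu_x=\mu_m=0$. If $\kappa_x,\kappa_m$ are real, radially layered, and Lipschitz continuous, then $\mathcal T$ is injective on $L^2(\Omega)$.*

*Proof.* We may take the unit disc. For either tensor, define $\gamma$ and $S$ by
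$$e^{2\gamma}=\sqrt{\kappa_r\kappa_\perp},\qquad S'=\sqrt{\kappa_\perp/\kappa_r},\qquad S(0)=0.$$
In the variable $S$, equation (4.1) takes the form (4.5) with $p\in L^1\cap L^\infty(0,\infty)$. Iteration from infinity with data $(1,0)$ yields, for $n\ge1$, the finite energy solution
$$y(t,n)=e^{-\gamma-nS}\Big(1+\int_0^\infty K(t,\sigma)e^{-n\sigma}d\sigma\Big).$$
The $k$th term of $K(t,\cdot)$ has $L^1$ norm at most $\|p\|_{L^1}^k/k!$ and $L^\infty$ norm at most $\|p\|_{L^\infty}\|p\|_{L^1}^{k-1}/(k-1)!$. Thus $K(t,\cdot)$ is bounded in $L^1\cap L^\infty$, uniformly in $t$.

Let $\mathcal T(c)=0$, fix $l\ge0$, and let $c_l(t)$ be the $l$th angular Fourier coefficient of $c$. Testing (2.1) with the angular frequencies $n$ and $-(n+l)$ gives
$$\int_0^\infty b(t)e^{-n(S_x+S_m)}\Big(1+\int_0^\infty K_l(t,\sigma)e^{-n\sigma}d\sigma\Big)dt=0,\qquad n=1,2,\dots$$
Here $b=c_l\,e^{-2t-\gamma_x-\gamma_m-lS_m}\in L^1$, and $K_l(t,\cdot)$ is again uniformly bounded in $L^1\cap L^\infty$.

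Use $S_x+S_m$ as the new variable, absorbing the Jacobian into $b$. The left side is then the Laplace transform of the integrable function
$$b(\sigma)+\int_0^\sigma K_l(t,\sigma-t)\,b(t)\,dt.$$
This function vanishes by the Weierstrass approximation theorem, and Gronwall's lemma gives $b=0$. The conjugate fields treat $c_{-l}$. ∎

### 4.4. Cancellation of echoes

Fix $\theta<1$ close to one. Let $S_0=t-(1-\theta)t\chi(t)$ with a fixed cutoff $\chi$ equal to one on $[0,1]$, so that $S_0=\theta t$ there. Put
$$\eta=\tfrac14(1-\theta),\qquad w_j=(\eta/3)^j,\qquad R_j=[w_j,(1+\eta)w_j],\qquad I_j=((1+\eta)w_j,3w_j).$$
The intervals $R_j$ will carry reflecting layers, and the intervals $I_j$ will carry the fluorophore.

Let $f$ be a measure supported in $[-3w_{j+1},0]=[-\eta w_j,0]$. A *stage of level $j$ with input $f$* consists of the following data:

- a real smooth function $p_j$ supported in $R_j$ with $\int p_j=0$, with primitive $\gamma_j$ supported in $R_j$ and measures $A_j,B_j$ as in Lemma 4.2;
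- functions $s_j,b_j\in C_c^\infty(I_j)$;
- a measure $h_j$ supported in $[-3w_j,0]$.

With $S=\theta t+s_j$ and $g=f*B_j$, we require that, for all $n\in\mathbb C$,
$$\int b_je^{-n(S+t)}dt=-\hat g(n),\qquad\int b_je^{-n(S-t)}dt=\hat h_j(n). \tag{4.7}$$
The *output* of the stage is $f*A_j+h_j$, which is supported in $[-3w_j,0]$. Since $1+\theta=2-4\eta$, we have
$$\operatorname{supp}g\subset[(2-\eta)w_j,(2+2\eta)w_j]\subset(1+\theta)I_j. \tag{4.8}$$
Thus the echo $g$ can be canceled entirely from behind the layer that produces it. This is where the difference in anisotropy, $\theta<1$, is used.

**Lemma 4.4.** *For $j\ge j_0\ge1$, let $\mathcal F_j$ be a set of measures supported in $[-3w_j,0]$ that contains $M_j\delta_0$, where $M_j\to0$. Suppose that every $f\in\mathcal F_{j+1}$ is the input of a stage of level $j$ with output in $\mathcal F_j$. Suppose also that, uniformly in $f$:*

*(a) for fixed $j$, the functions $p_j,s_j,b_j$ are bounded in every $C^k$, and $\|b_j\|_{L^\infty}$ is bounded away from zero;*

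*(b) for fixed $k$, $\ \|\gamma_j\|_{L^\infty}+\|s_j\|_{C^k}+\|b_j\|_{C^k}\to0$ as $j\to\infty$.*

*Then (4.4) holds for functions*
$$\gamma=\sum_j\gamma_j,\qquad S=S_0+\sum_js_j,\qquad b=\sum_jb_j\ne0,$$
*whose summands are $C^\infty$ limits of data of such stages. The function $\gamma$ is continuous, and $S$, $b$, and the concentration $c$ of Lemma 4.1 are smooth.*

*Proof.* For $J\ge j_0$, start with $f_{J+1}=M_{J+1}\delta_0$ and apply stages of levels $J,J-1,\dots,j_0$, with outputs $f_J,\dots,f_{j_0}$. Let $\gamma^J,S^J,b^J$ be the corresponding finite sums and let $\phi^J$ solve (4.2).

Between the layers, $\gamma^J=0$ and $\phi^J_\pm$ are constant. Hence (4.5)–(4.7) give
$$\hat f_{j+1}(n)\,\phi^J_-(w_j)+\int b_je^{-nS^J}\phi^J\,dt=\hat f_j(n)\,\phi^J_-(w_{j-1}).$$
Behind the last layer we have $\phi^J_-(w_{j_0-1})=0$. Summing over $j$, we obtain
$$\int b^Je^{-nS^J}\phi^J\,dt=-M_{J+1}\,\phi^J_-(0). \tag{4.9}$$

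By (a) and a diagonal argument, the data $p_j,s_j,b_j$ of each level converge in $C^\infty$ along a subsequence $J\to\infty$, and the limit of $b_{j_0}$ is not zero. The levels have disjoint supports. By (b), $\gamma^J$ therefore converges uniformly, and $S^J$ and $b^J$ converge in $C^\infty$.

For fixed $n>0$, the pair $(\phi^J,e^{2\gamma^J}\partial_t\phi^J)$ solves a linear system with uniformly convergent coefficients. It converges uniformly on $[0,1]$, so (4.9) yields (4.4).

Finally, $\phi_*''=\beta^2\phi_*$ on each $I_j$. Every derivative of $\phi_*$ is thus bounded on $I_j$ uniformly in $j$, and (b) shows that $\phi_*b$ is smooth. ∎

## 5. Invisible concentrations

It remains to construct the stages. In both constructions, a stage amplifies its input at a frequency $\omega_j$ and then transfers part of the result to the lower frequency $\omega_{j-1}$.

After a translation and a dilation, we may assume that $\Omega$ contains the closed unit ball. Constants may depend on $\theta$ but not on $j$ or $f$, and $j_0$ is taken sufficiently large. All cutoff functions at level $j$ are fixed functions of the variable divided by $w_j$.

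### 5.1. Real coefficients

**Theorem 5.1.** *Let $d\ge2$, let $\Omega$ be a bounded smooth domain, and let $\mu_x=\mu_m=0$. There exist real, uniformly positive definite tensors $\kappa_x,\kappa_m$ and a real function $c\in C_c^\infty(\Omega)\setminus\{0\}$ with $\mathcal T(c)=0$. The tensor $\kappa_m$ is smooth, and $\kappa_x$ is scalar and satisfies*
$$|\kappa_x(x)-\kappa_x(y)|\le C_\epsilon\,|x-y|\,\big|\log|x-y|\big|^{1+\epsilon}\qquad\text{for all }\epsilon>0,\ |x-y|\le\tfrac12.$$
*Both tensors are radially layered about a point of $\Omega$. For any given $\alpha<1$, they can be chosen arbitrarily close to the identity in $C^\alpha(\overline\Omega)$.*

*Proof.* Put $\omega_j=\exp(e^{j^2})$ and $M_j=\omega_j^{-j}$. Let $\mathcal F_j$ consist of the real measures on $[-3w_j,0]$ with
$$\sup_{\xi\in\mathbb R}|\hat f(i\xi)|\le\tfrac12M_{j-1},\qquad|\hat f(i\omega_{j-1})|\ge M_j^2.$$
Then $M_j\delta_0\in\mathcal F_j$. Fix $f\in\mathcal F_{j+1}$. We mostly omit the index $j$ and write $\omega'=\omega_{j-1}$.

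*Step 1: amplification.* Let $t_*$ be the midpoint of $R_j$. Let $0\le\chi_1\le1$ be a nonzero bump function on $R_j$ that is even about $t_*$. Consider
$$p=\Gamma\chi_1(t)\sin2\omega(t-t_*),\qquad0\le\Gamma\le\Gamma_j:=C_0\,w^{-1}\log(1/M_{j+1}).$$
Then $\int p=0$. Since $\log(1/M_{j+1})=(j+1)e^{(j+1)^2}$, we have
$$\Gamma_j=(\log\omega_j)^{1+o(1)},\qquad\|p^{(l)}\|_{L^\infty}\le C_l\,\omega^{l+1}. \tag{5.1}$$

Solve (4.5) for $n=i\omega$ with data $(1,0)$ at the right end of $R_j$, and set
$$N=|\phi_+|^2+|\phi_-|^2,\qquad\Pi=2\operatorname{Im}\big(e^{-2i\omega t_*}\phi_+\bar\phi_-\big).$$
Then $N^2\ge1+\Pi^2$ and $\Pi'=2\Gamma\chi_1\sin^2(2\omega(t-t_*))\,N$. Integrating the resulting inequality for $\operatorname{arsinh}\Pi$, we find
$$1+2|\hat B(i\omega)|^2=N(w)\ge\cosh\Big(2\Gamma\int\chi_1\sin^2(2\omega(t-t_*))\,dt\Big)\ge\cosh(c_1\Gamma w)$$
with a constant $c_1>0$.

For $C_0$ large and $\Gamma=\Gamma_j$, it follows that $|\hat B(i\omega)|\ge M_{j+1}^{-2}$, and hence $|\hat g(i\omega)|\ge1$. The function $g=f*B$ depends continuously on $\Gamma$ in $L^1$ and vanishes for $\Gamma=0$. We can therefore choose $\Gamma$ such that
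$$\sup_\xi|\hat g(i\xi)|=M. \tag{5.2}$$

*Step 2: high frequencies.* We show that, for each $k\ge1$ and all $j\ge j(k)$,
$$|\hat B(i\xi)|\le(\omega^3/|\xi|)^k\qquad\text{for }|\xi|\ge\omega^3. \tag{5.3}$$
Take $n=i\xi$ and the same data as before. The quotient $r=e^{2i\xi t}\phi_-/\phi_+$ solves
$$r'=2i\xi r+p-pr^2$$
and vanishes at the right end of $R_j$. Define
$$q_1=-p,\qquad q_{l+1}=q_l'+p\sum_{0<l'<l}q_{l'}q_{l-l'},\qquad r_k=\sum_{l=1}^k(2i\xi)^{-l}q_l.$$
By (5.1), $|q_l|\le C_l\omega^l$. The function $r_k$ vanishes at both ends of $R_j$ and satisfies the Riccati equation up to an error $O(\omega^{k+1}|\xi|^{-k})$. Thus $\delta=r-r_k$ obeys
$$\delta'=2i\xi\delta-p(2r_k+\delta)\delta+O(\omega^{k+1}|\xi|^{-k}).$$

As long as $|\delta|\le1/\Gamma_j$, the coefficient $p(2r_k+\delta)$ is bounded, and Gronwall's lemma gives
$$|\delta|\le C_k\omega^{k+1}|\xi|^{-k}\le C_k/\omega.$$
For large $j$ this is smaller than $1/\Gamma_j$, so the bound holds on all of $R_j$. Since $|\hat B(i\xi)|=|r(w)|(1-|r(w)|^2)^{-1/2}$, we obtain (5.3).

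Recall that $|\hat f(i\xi)|\le M/2$. By (5.3), the supremum in (5.2) is attained at some $\xi_*$ with $|\xi_*|\le\omega^3$. Fourier inversion further yields
$$\|g\|_{C^k}\le C_kM\omega^{3k+3}\qquad\text{for }j\ge j(k+2). \tag{5.4}$$

*Step 3: change of frequency.* By (4.8), there is a cutoff $\chi_2\in C_c^\infty((1+\theta)I_j)$ equal to one on $[(2-\eta)w,(2+2\eta)w]$. Set $\lambda=(1-\theta)/(1+\theta)$ and $\nu=-\xi_*-\lambda\omega'$. For a phase $\vartheta\in\mathbb R$, let
$$\Theta(y)=-\lambda y+M\chi_2(y)\cos(\nu y+\vartheta).$$
Since $|\nu|\le2\omega^3$, the last term has $C^k$ norm at most $C_kM\omega^{3k}$. We can therefore define $S$ on $I_j$ parametrically by
$$t=\tfrac12(y-\Theta(y)),\qquad S=\tfrac12(y+\Theta(y)).$$
Then $s_j=S-\theta t\in C_c^\infty(I_j)$.

Let $b_j=-g(S+t)(1+S')$, and let $h_j$ be the image of $-g\,dy$ under $\Theta$. The substitution $y=S+t$ gives (4.7). Since $\Theta$ is monotone, $h_j$ is supported in $[-3w,0]$.

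The output $\tilde f=f*A+h_j$ satisfies
$$\hat{\tilde f}(i\omega')=\hat f(i\omega')\hat A(i\omega')-\int g(y)\,e^{i\lambda\omega'y}e^{-i\omega'M\cos(\nu y+\vartheta)}dy.$$
Regard this as a periodic function of $\vartheta$. By the Jacobi–Anger formula, its first Fourier coefficient is $iJ_1(\omega'M)\hat g(i\xi_*)$. The Bessel function satisfies $J_1(x)\ge x/4$ on $[0,1]$, so this coefficient has modulus at least $M^2$. We choose $\vartheta$ with $|\hat{\tilde f}(i\omega')|\ge M^2$.

On the imaginary axis $|\hat A|\le1+|\hat B|$. By (5.2) and (5.4),
$$|\hat{\tilde f}(i\xi)|\le2M+\|g\|_{L^1}\lesssim\omega_j^{3-j}.$$
This is smaller than $M_{j-1}/2$ for large $j$. Thus $\tilde f\in\mathcal F_j$.

*Step 4: conclusion.* For fixed $j$, the parameters $\Gamma$ and $\nu$ and the function $\hat f(i\xi)$ are bounded, and $\|b_j\|_{L^1}=\|g\|_{L^1}\ge M$. This gives condition (a) of Lemma 4.4.

For fixed $k$ and large $j$, the $C^k$ norms of $s_j$ and $b_j$ are at most $\omega_j^{C_k-j}$. Moreover $|\gamma_j'|\le\Gamma_j$, and integration by parts gives $|\gamma_j|\lesssim\Gamma_j/\omega_j$. Hence (b) holds, and Lemmas 4.1 and 4.4 provide the tensors and the function $c$.

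By (5.1), uniformly in $j$ and for $|t-t'|\le1/2$,
$$|\gamma_j(t)-\gamma_j(t')|\lesssim\Gamma_j\min\{|t-t'|,\omega_j^{-1}\}\le C_\epsilon|t-t'|\,\big|\log|t-t'|\big|^{1+\epsilon}.$$
The supports are disjoint, so $\gamma$ has the same modulus of continuity. Since $\phi_*\in C^1$, so does $\kappa_x$.

Finally, choose first $\theta$ close to one and then $j_0$ large. This makes $S-t$ small in any given $C^k$, and $\gamma$ small in $C^\alpha$. The function $e^{\beta t}\phi_*$ is then close to one in $C^1$ on bounded intervals. The last assertion follows from (4.3). ∎

**Remark 5.2.** For small $\epsilon>0$, the positive concentrations $1\pm\epsilon c$ produce identical data. No reconstruction method, with or without model reduction, can distinguish them.

The phenomenon also occurs with positive absorption. For $i=x,m$, let $z_i$ solve $-\nabla\cdot(\kappa_i\nabla z_i)=\epsilon$ with $z_i=1$ on $\partial\Omega$. Division by $z_i$ maps the solutions for $(\kappa_i,0)$ onto those for $(z_i^2\kappa_i,\epsilon z_i)$. For the latter parameters, $cz_xz_m$ is invisible.

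### 5.2. Smooth coefficients

When $S$ is complex, it can supply the amplification itself. The reflecting layers may then be very weak.

**Theorem 5.3.** *Let $d\ge2$, let $\Omega$ be a bounded smooth domain, and let $\mu_x=\mu_m=0$. There exist a real scalar coefficient $\kappa_x\in C^\infty(\overline\Omega)$, a complex symmetric tensor $\kappa_m\in C^\infty(\overline\Omega)$, and a complex function $c\in C_c^\infty(\Omega)\setminus\{0\}$ such that Assumption 2.1 holds and $\mathcal T(c)=0$. Both tensors can be chosen arbitrarily close to the identity in any given $C^k$ norm.*

*Proof.* This time we put
$$\omega_j=e^{j^2},\qquad\epsilon_j=e^{-j^3},\qquad L_j=24j^4,\qquad M_j=e^{-j^5}.$$
Let $\mathcal F_j$ consist of the complex measures on $[-3w_j,0]$ with
$$\|f\|\le2^{-j},\qquad\max_\pm|\hat f(\pm i\omega_{j-1})|\ge M_j.$$
Again $M_j\delta_0\in\mathcal F_j$. Fix $f\in\mathcal F_{j+1}$ and abbreviate as before. Complex conjugation preserves the sets $\mathcal F_j$ and maps stages to stages. We may therefore assume $|\hat f(i\omega)|\ge|\hat f(-i\omega)|$.

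*Step 1: a prescribed echo.* Let $\chi_3$ be a cutoff supported in $(2w,(2+2\eta)w)$ and equal to one on $[(2+\frac\eta4)w,(2+\frac{7\eta}4)w]$. Prescribe
$$B=\frac{2a}\omega\,(\chi_3(y)\sin\omega y)',\qquad a=\frac{\epsilon M_{j+1}}{|\hat f(i\omega)|}\le\epsilon.$$
By Lemma 4.2, a layer $p$ produces this echo if
$$p(t)=-2B(2t)-\sum_{l=3,5,\dots}2P_l(2t). \tag{5.5}$$

On real functions supported in $R_j$, consider the norms
$$\|p\|_{k,\varrho}=\sum_{l\le k}\frac{\varrho^l}{l!}\|p^{(l)}\|_{L^1}.$$
By the Leibniz rule from the proof of Lemma 4.2, the $l$-linear map defining $2P_l(2\,\cdot)$ has norm at most one. If $\|2B(2\,\cdot)\|_{k,\varrho}\le1/8$, the right side of (5.5) is therefore a contraction of the ball of radius $1/4$. Its fixed point satisfies $\|p\|_{k,\varrho}\le2\|2B(2\,\cdot)\|_{k,\varrho}$.

We have $\|B\|_{C^k}\le C_k\epsilon\omega^k$. For every $k$ the smallness condition holds with $\varrho=\varrho(j,k)$ small, and the fixed points coincide by uniqueness for $k=0$. Hence $p$ is smooth, with bounds independent of $f$. For fixed $k$ and large $j$ we may take $\varrho=1$, so $p_j\to0$ in every $C^k$. Finally, $\hat B(0)=0$ implies $\int p=0$.

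On the interval $Y=[(2+\frac\eta4)w,(2+\frac{3\eta}4)w]$, the function $g=f*B$ has the form
$$g(y)=g_+e^{i\omega y}+g_-e^{-i\omega y},\qquad|g_-|\le|g_+|=\epsilon M_{j+1}. \tag{5.6}$$

*Step 2: complex deformation.* Write $Y/(1+\theta)=[t_0,t_1]\subset I_j$. On $(t_0,t_1)$ define
$$\psi(t)=\exp\Big(4-\frac1\sigma-\frac1{1-\sigma}\Big),\qquad\sigma=\frac{t-t_0}{t_1-t_0},$$
and extend $\psi$ by zero. For $\zeta\in\mathbb C$ with $|\zeta|\le\epsilon$, set
$$S=\theta t+\psi(t)\big(-ir+\zeta e^{-i\nu t}\big),\qquad r=L/\omega,\qquad\nu=(1+\theta)\omega+(1-\theta)\omega'.$$
Note that $\epsilon<r$.

Let $b_j=-g(S+t)(1+S')$, where on $[t_0,t_1]$ we use the entire function (5.6) for $g$. Since $\psi$ is flat at the endpoints, $b_j$ is smooth. Cauchy's theorem gives the first identity in (4.7). Furthermore,
$$\|s_j\|_{C^k}\le C_k(rw^{-k}+\epsilon\omega^k),\qquad\|b_j\|_{C^k}\le C_k\omega^{C_k}(\epsilon+M_{j+1}e^{2L}).$$
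Both bounds tend to zero as $j\to\infty$. At the midpoint of $[t_0,t_1]$ we have $\psi=1$ and $|b_j|\ge|g_+|$. Together with Step 1, this verifies conditions (a) and (b) of Lemma 4.4.

*Step 3: the measure $h_j$.* Let $\Delta$ be the triangle in the lower half-plane with base $[t_0,t_1]$ and base angles $\pi/4$. The functions $\psi$, $S$, and $b_j$ extend holomorphically to $\Delta$ and continuously to its closure. There $|e^{-i\nu t}|\le1$, so $Z=S-t$ satisfies
$$|Z'+1-\theta|\lesssim r/w+\epsilon\omega=o(1).$$

For $t\in(t_0,t_1)$ we have $-2r\psi(t)\le\operatorname{Im}Z(t)\le0$. The function $\rho\mapsto\operatorname{Im}Z(t-i\rho)$ increases at a rate of at least $(1-\theta)/2$. It therefore vanishes at a unique point
$$0\le\rho(t)\le\frac{4r\psi(t)}{1-\theta}.$$
The point $t-i\rho(t)$ lies in $\overline\Delta$, because $r\psi(t)\lesssim(r/w)\min\{t-t_0,t_1-t\}$. The implicit function theorem gives $|\rho'|\le1$.

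In the second integral of (4.7), deform $[t_0,t_1]$ into the curve $t-i\rho(t)$. Along the resulting path, $Z$ is real and monotone, with values in $[-3w,0]$. Let $h_j$ be the image under $Z$ of the complex measure $b_j\,dt$ on this path. Then the second identity in (4.7) holds.

On the deformed part we have $|\operatorname{Im}(S+t)|=2\rho\lesssim r$. Hence
$$\|h_j\|\le\|g\|_{L^1}+M_{j+1}e^{CL}\le2^{-j-2}.$$
Since $\|A\|\le3/2$, the output $\tilde f=f*A+h_j$ satisfies $\|\tilde f\|\le2^{-j}$.

*Step 4: choice of $\zeta$.* By (4.7), $\hat{\tilde f}(n)$ is holomorphic in $\zeta$. Differentiation and one integration by parts give
$$\partial_\zeta\hat{\tilde f}(n)=2n\int_{t_0}^{t_1}g(S+t)\,\psi(t)e^{-i\nu t}\,e^{-n(S-t)}dt.$$
Take $\zeta=0$ and $n=i\omega'$. By the choice of $\nu$, the first term of (5.6) contributes the integrand $g_+\psi e^{(\omega-\omega')r\psi}$. The second contributes an integrand of modulus at most $|g_+|$.

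We have $\omega'\le\omega/2$, and $\psi\ge1/2$ on a set of length $\gtrsim w$. The derivative therefore has modulus $\gtrsim|g_+|\,w\,e^{L/4}$. By Cauchy's estimate, there is a $\zeta$ with $|\zeta|=\epsilon$ such that
$$|\hat{\tilde f}(i\omega')|\gtrsim\epsilon^2M_{j+1}\,w\,e^{L/4}=\exp\big(-j^5+j^4+O(j^3)\big).$$
For large $j$ this exceeds $M_j$, so $\tilde f\in\mathcal F_j$.

Lemmas 4.1 and 4.4 now apply. By Step 1, $\gamma$ is smooth, and hence so are both tensors (4.3). They are close to the identity in $C^k$ when $\theta$ is close to one and $j_0$ is large. ∎

## 6. Summary

In the plane, complete fluorescence data determine the concentration when the two real diffusion tensors are proportional and Hölder continuous with exponent above $1/2$. An arbitrarily small difference in their anisotropy can destroy this property, even at a regularity just below Lipschitz. For real, radially layered planar media without absorption, that regularity is optimal on the Hölder scale. With a complex emission tensor and a complex concentration, even $C^\infty$ regularity does not imply uniqueness.

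Two cases are not settled here: general smooth real tensors that are not proportional, and scalar planar coefficients with Hölder exponent $\alpha\le1/2$.
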